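# Fully Dynamic Data-Driven Portfolios under IID Returns: Guaranteed Shortfall Probability and the Minimax Order of the Look-Back Window at a Fixed Risk Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor observes $N$ one-period returns of $n$ assets and then trades for $H$ periods. Returns are iid with an unknown and otherwise arbitrary distribution, portfolios lie in given polytopes, and there are no transaction costs. We compute from the data a rebalancing policy and a wealth level that have two properties with confidence $1-\beta$. The policy falls short of the level with probability at most $z$. The level is at least as high as any adapted policy that knows the distribution can secure at shortfall probability $z-\epsilon$. A look-back window of order $zH\epsilon^{-2}\big(n\ln(2H/z)+\ln(2/\beta)\big)$ suffices. For each fixed $z\le 1/4$, with $n\ge4$ and small $\epsilon$ and $\beta$, no method can use a window of smaller order in the worst case over the constraints. In particular, the factor $\ln H$ is unavoidable. The method assigns grades to observations instead of discarding them. The shortfall guarantee holds for every grading rule. The guarantee on the level holds for the optimal rule, which takes polynomially many arithmetic operations for fixed $n$.

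*Key words:* Scenario design, Multi-period portfolio optimization, Value-at-Risk, Dynamic programming, Sample complexity.

## 1 Preliminaries

Let $r(k)\in\mathbb R^n$ be the vector of simple returns of $n$ assets in period $k$. An investor has observed $r(1),\dots,r(N)$ and will trade during the next $H$ periods.

**Assumption 1** *The returns $r(1),\dots,r(N+H)$ are independent, with a common unknown distribution $\mathbb P$ on $\mathbb R^n$.* ★

**Assumption 2** *The portfolio $x_t$ chosen at date $t=0,\dots,H-1$ belongs to a given nonempty polytope $\mathcal X_t\subset\{x:\mathbf 1^\top x=1\}$. Rebalancing is free of cost.* ★

No moment, density or support condition is placed on $\mathbb P$. Wealth evolves as

$$W_0=1,\qquad W_{t+1}=W_t\,\rho\big(x_t,r(N+t+1)\big),\qquad \rho(x,r)\doteq\max\{0,1+r^\top x\}.\tag{1}$$

A *policy* $\pi$ selects $x_t$ as a measurable function of the returns seen so far and, possibly, of an independent random seed.

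Fix floor coefficients $b_1,\dots,b_{H-1}\ge0$, and put $b_0=0$, $b_H=1$. The *shortfall probability* of $\pi$ at a level $\gamma\ge0$, and the best level available at risk $a\in[0,1)$, are

$$V(\pi,\gamma)\doteq\Pr\{W_t<b_t\gamma\text{ for some }t\le H\},\qquad \gamma^\circ(a)\doteq\sup\{\gamma: V(\pi,\gamma)\le a\text{ for some }\pi\}.\tag{2}$$

The probability is over the future returns and the seed, with the observed data held fixed. If $b_t=0$ for $t<H$, only terminal wealth matters. If $b_t=1$ for $t\ge1$, the level must be maintained throughout.

For $H=1$, Calafiore [7] maximizes the worst historical return after discarding $q$ observations. Using the theory of random convex programs [6], he bounds the expected shortfall probability by $q/N$ plus an explicit term, for every $\mathbb P$ under a uniqueness assumption. This gives a rigorous answer to the question of how long a look-back window should be. See [8,9,16] for related single-stage theory.

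The experiments in [7] rebalance repeatedly and compare cumulative returns, but the guarantee covers one period at a time. We ask how much history is needed to guarantee the outcome of the whole investment, when the investor is free to react to gains and losses.

The single-stage arguments count decision variables, and a policy has infinitely many. Uniform convergence over policies fails as well. For example, take $H=2$ and three assets: cash, an asset with positive atomless returns, and an asset that always loses everything. Hold the second asset for one period. Then move to cash if its return was one of the $N$ historical values, and to the third asset otherwise. At level one, this policy never falls short on paths resampled from the data, and almost surely falls short in the market.

One known remedy is to restrict policies to a finite-dimensional family [5,22], which also restricts the benchmark. Another is to sample a scenario tree, for which the standard size bounds grow exponentially with $H$ [20]; see [17] for the robust version. Polynomial bounds are available for expected costs under regularity conditions [12,18], for inventory models [19,23], and for chance-constrained decision processes with finitely many states and actions [15]. These results do not cover (2), where the criterion is discontinuous and both states and actions are continuous.

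We show that the problem with unrestricted policies can be solved directly from the data. For each fixed $z\le1/4$, with $n\ge 4$, small $\epsilon$ and $\beta\le1/8$, the window length that is necessary and sufficient in the worst case over the constraints is

$$N\asymp \frac{H}{\epsilon^2}\Big(n\ln(2H)+\ln\frac1\beta\Big).\tag{3}$$

For comparison, cut the history into $N/H$ disjoint blocks and apply the classical uniform bound for half-spaces. This gives the order $H\epsilon^{-2}(n+\ln(1/\beta))$ for the terminal wealth of long-only *buy-and-hold* portfolios. Competing with all trading strategies therefore costs only a further factor $\ln H$. To our knowledge, (3) is the first distribution-free determination of the data requirement for this problem.

Two ingredients come from earlier work. Treating the remaining risk budget as a controlled state is familiar from stochastic target problems [3] and quantile dynamic programming [13]. Charging estimation errors to the conditional variances of a value process is the idea behind the sharp bounds for finite decision processes in [1]. What we add is a deviation inequality, with a single logarithm, that holds for all portfolios and all monotone value functions at once, together with a market in which that logarithm is necessary.

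## 2 Dynamic allocation as a random optimization problem

### 2.1 The observation grading rule

Fix an integer $G\ge1$ and let $\mathcal A=\{0,1/G,\dots,(G-1)/G\}$ be a grid of risk budgets. At each date, every observation receives a *grade* in $\mathcal A\cup\{1\}$. The grade is the budget with which the investor would continue if that return occurred next. Grade one means that the observation is discarded.

**Definition 1 (Grading rule)** *Set $\gamma_H(a)=1$ for all $a\in\mathcal A$. For $t=H-1,\dots,0$ and each $a\in\mathcal A$, a grading rule computes from the data a portfolio $x_t(a)\in\mathcal X_t$, a level $\gamma_t(a)\ge0$, and grades $a_1,\dots,a_N\in\mathcal A\cup\{1\}$, depending on $(t,a)$, such that*

*(a) $\frac1N\sum_{i=1}^N a_i\le a$;*

*(b) $\gamma_t(a)\le\rho(x_t(a),r(i))\,\gamma_{t+1}(a_i)$ whenever $a_i<1$;*

*(c) $b_t\gamma_t(a)\le1$.*

*The rule is optimal if each $\gamma_t(a)$ is as large as possible, given $\gamma_{t+1}(\cdot)$.* ★

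Thus $\gamma_t(a)$ is a level that one unit of wealth at date $t$ can support, in sample, with budget $a$. All rules are assumed measurable. For fixed grades, the best level is the positive part of the value of the linear program

$$\max_{x\in\mathcal X_t,\ \gamma}\ \gamma\quad\text{subject to: } b_t\gamma\le1,\quad \gamma\le\gamma_{t+1}(a_i)\,(1+r(i)^\top x)\ \text{ for } a_i<1.\tag{4}$$

By (a), some grade is below one, so (4) has a finite optimum. Since there are finitely many gradings, an optimal rule exists. For $H=1$, $G=N$ and $a=q/N$, it is the optimal selection rule of [7], written in gross returns.

**Remark 1** (*Implementation*)

(i) **Optimal rule.** Let $F$ bound the number of inequalities describing each $\mathcal X_t$. Whatever the grades, (4) has an optimal vertex in one fixed arrangement of at most $NG+F+1$ hyperplanes of the $n$-dimensional space $\{(x,\gamma):\mathbf 1^\top x=1\}$. Enumerate the vertices with $x\in\mathcal X_t$, $\gamma>0$ and $b_t\gamma\le1$. At each vertex, give every observation its smallest admissible grade. For each $a$, keep the highest vertex whose average grade is at most $a$, or level zero if there is none. For fixed $n$, the whole recursion takes $H(NG+F)^{n+O(1)}$ arithmetic operations.

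(ii) **Alternating rule.** For fixed $x$, the best level is zero, $1/b_t$, or one of the $NG$ numbers $\rho(x,r(i))\gamma_{t+1}(a')$, $a'\in\mathcal A$. One may alternate this search with (4) a fixed number of times. The result is a grading rule, in general not optimal, that solves $O(HG)$ linear programs. ★

### 2.2 The policy and its shortfall probability

For a level $\gamma$, define the budget needed at wealth $w\ge0$ by

$$v_t(w)\doteq\min\{a\in\mathcal A: w\gamma_t(a)\ge\gamma\},\tag{5}$$

with $v_t(w)=1$ if the set is empty. Each $v_t$ is nonincreasing, and $v_H(w)=\mathbb 1\{w<\gamma\}$. If $v_t(w)=a<1$, then (c) gives $b_t\gamma\le wb_t\gamma_t(a)\le w$. Hence

$$w<b_t\gamma\ \Longrightarrow\ v_t(w)=1.\tag{6}$$

Choose an initial budget $\eta\in\mathcal A$ and take $\gamma=\gamma^*\doteq\gamma_0(\eta)$ in (5). The *data-driven policy* $\pi^*$ holds $x_t(v_t(W_t))$ at date $t$. If $v_t(W_t)=1$, it holds any fixed admissible portfolio. We write

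$$V^*\doteq V(\pi^*,\gamma^*).$$

This is a random variable, since it depends on the data.

Write $\mathbb Pf=\int f\,d\mathbb P$ and $\hat{\mathbb P}f=\frac1N\sum_{i\le N}f(r(i))$. Suppose $v_t(w)=a<1$. By (b), $v_{t+1}(w\rho(x_t(a),r(i)))\le a_i$ for every $i$. Using (a), we obtain

$$v_0(1)\le\eta,\qquad \hat{\mathbb P}\,v_{t+1}\big(w\rho(x_t(a),\cdot)\big)\le v_t(w).\tag{7}$$

Consequently, $\pi^*$ falls short on at most a fraction $\eta$ of the $N^H$ paths obtained by resampling the data. The next section carries this over to the market.

## 3 Shortfall probability and level of the data-driven policy

Let $\mathcal F$ be the class of functions $f(r)=g(r^\top x)$, where $x\in\mathbb R^n$ and $g:\mathbb R\to[0,1]$ is nonincreasing. The functions $v_t$ depend on the data in a complicated way, but every function $r\mapsto v_{t+1}(w\rho(x,r))$ belongs to $\mathcal F$. Below, $\operatorname{Var}f$ is the variance under $\mathbb P$.

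**Lemma 1 (Uniform deviation bound)** *There is an absolute constant $C_1$ with the following property. Let Assumption 1 hold, let $\theta\in(0,1/2]$ and $\beta\in(0,1)$, and put $\kappa=(n\ln(1/\theta)+\ln(2/\beta))/N$. With probability at least $1-\beta$,*

$$|\mathbb Pf-\hat{\mathbb P}f|\le C_1\Big(\sqrt{\kappa(\operatorname{Var}f+\theta)}+\kappa\Big)\qquad\text{for all }f\in\mathcal F.\tag{8}$$

★

Proof: see Appendix A.1.

The class $\mathcal F$ is VC-major, but the general bounds for such classes [2] carry extra logarithms and would not give (3). Our proof uses the fact that all level sets of a function in $\mathcal F$ are parallel half-spaces.

For $z,\beta\in(0,1)$, define

$$D\doteq\frac HN\Big(n\ln\frac{2H}{z}+\ln\frac2\beta\Big),\qquad \Delta\doteq\sqrt{zD}+D.\tag{9}$$

The next lemma puts (8) in a form that can be summed over time.

**Lemma 2 (One-step comparison)** *Let Assumption 1 hold. There are an absolute constant $C_2$ and deterministic numbers $\lambda\in(0,1/2]$, $\xi>0$, with $\lambda z+H\xi\le C_2\Delta$, such that the following holds. Put $\phi(u)=u-\lambda u^2$ and $\psi(u)=u+\lambda u^2$. With probability at least $1-\beta$, for all $f\in\mathcal F$,*

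$$\mathbb P\phi(f)\le\phi(\hat{\mathbb P}f)+\xi,\qquad \psi(\hat{\mathbb P}f)\le\mathbb P\psi(f)+2\xi.\tag{10}$$

★

Proof: see Appendix A.2.

**Theorem 1 (Guaranteed shortfall probability and level)** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, and let $z,\beta\in(0,1)$. With probability at least $1-\beta$, the following statements hold simultaneously for all $G$ and all $\eta\in\mathcal A$ with $\eta\le z$.*

*(i) For every grading rule,*
$$V^*\le\eta+C\Delta.$$

*(ii) For an optimal grading rule,*
$$\gamma^*\ge\gamma^\circ\big(\eta-C\Delta-2H/G\big),$$
*provided the argument of $\gamma^\circ$ is nonnegative.* ★

Proof: see Appendix A.3.

**Corollary 1 (Conditions on $N$)** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le z<1$.*

*(i) For every grading rule and fixed $\eta\in\mathcal A$ with $\eta\le z$, the expected shortfall probability satisfies*
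$$\mathbb E_{\mathbb P^N}\{V^*\}\le\eta+4C\big(\sqrt{zD_0}+D_0\big),\qquad D_0\doteq\frac{Hn}{N}\ln\frac{2H}z.$$

*(ii) Let $G=\lceil16H/\epsilon\rceil$, and let $\eta$ be the largest grid point not exceeding $z-\epsilon/4$. There is an absolute constant $C'$ such that, if*
$$N\ge C'\,\frac{zH}{\epsilon^2}\Big(n\ln\frac{2H}z+\ln\frac2\beta\Big),\tag{11}$$
*then an optimal rule gives $V^*\le z$ and $\gamma^*\ge\gamma^\circ(z-\epsilon)$ with probability at least $1-\beta$.* ★

Proof: see Appendix A.4.

**Remark 2** (*Scope*) The same observations are reused at every date, and none is held out. The event in Theorem 1 does not depend on the rule, the polytopes, the floors or $\eta\le z$. All of these may therefore be chosen after the data have been inspected.

The proof of part (i) uses only (6), (7) and monotonicity. It applies unchanged to dynamics $W_{t+1}=F_t(W_t,x_t,r^\top x_t)$ with $F_t$ measurable and nondecreasing in its last argument, given nonincreasing $[0,1]$-valued functions $v_t$ that satisfy the corresponding inequalities. Scheduled contributions and withdrawals are examples. ★

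## 4 How much history is necessary

We now allow any method that maps the data, possibly at random, to a policy and a level. The policy may go on learning while it trades.

**Definition 2 (Required window)** *For given polytopes and floors, a method is $(z,\epsilon,\beta)$-reliable if, for every $\mathbb P$, its output $(\pi,\gamma)$ satisfies*
$$V(\pi,\gamma)\le z\quad\text{and}\quad\gamma\ge\gamma^\circ(z-\epsilon)\tag{12}$$
*with probability at least $1-\beta$. Let $N^\circ=N^\circ(n,H,z,\epsilon,\beta)$ be the least $N$ for which every choice of polytopes and floors admits a reliable method.* ★

**Theorem 2 (Lower bounds)** *Let $z\in(0,1/4]$ and $\beta\in(0,1/8]$. There are an absolute constant $c>0$ and positive constants $c_z,H_z,n_z$, depending only on $z$, such that the following hold.*

*(i) For all $n,H\ge1$ and $0<\epsilon\le cz$,*
$$N^\circ\ge c\,\frac{zH}{\epsilon^2}\Big(n+\ln\frac1\beta\Big).$$

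*(ii) Let $n\ge4$, $H\ge H_z$ and $0<\epsilon\le c_z$. There is a polytope of long-only portfolios, the same at all dates, for which every reliable method needs*
$$N\ge c_z\,\frac{Hn\ln H}{\epsilon^2},$$
*even without intermediate floors.*

*(iii) Let $n\ge n_z$, $H\ge H_z$ and $0<\epsilon\le c_z$. On the standard simplex, without intermediate floors, every reliable method needs $N\ge c_zHn/\epsilon^2$.* ★

Proof: see Appendices A.5 and A.6.

Part (i) shows that (11) is sharp up to the factor $\ln(2H/z)$, uniformly in $z\le1/4$. At a fixed risk level there is no gap.

**Corollary 2 (Minimax look-back window)** *Fix $z\in(0,1/4]$. For all $n\ge4$, $H\ge1$, $\beta\in(0,1/8]$, and all $\epsilon>0$ below a threshold depending only on $z$,*
$$N^\circ\asymp\frac H{\epsilon^2}\Big(n\ln(2H)+\ln\frac1\beta\Big),$$
*with implied constants depending only on $z$.* ★

The upper bound is (11). For the lower bound, use Theorem 2(i) when $H<H_z$, and the larger of the bounds in (i) and (ii) otherwise.

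**Remark 3** (*Origin of the logarithm*) An opportunity that occurs with probability about $1/H$ per period matters little to a one-period investor. A dynamic investor can wait for it, raising the stake after each failure, and catch it with constant probability. A market has room for about $H$ mutually exclusive opportunities of this kind. The market in Appendix A.6 offers such a choice in each of about $n/3$ groups of assets. Selecting well among them takes information of order $n\ln H$. ★

## 5 Conclusions

With iid returns and no transaction costs, a shortfall guarantee over a whole investment horizon can be obtained from one-period data alone. The resulting level competes with that of every adapted strategy. At a fixed risk level $z\le1/4$, we have determined the order of the worst-case look-back window jointly in the horizon, the number of assets, the accuracy and the confidence.

We have not computed the absolute constants, so the results give orders of growth and not numerical window lengths. For vanishing $z$, and for the standard simplex alone, a logarithmic gap remains. The implementation of the optimal rule given here is exponential in $n$. Cheaper rules keep the shortfall guarantee, but we claim nothing about their levels.

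## A Appendix: proofs

### A.1 Proof of Lemma 1

We use three published results.

**(F1)** [11] Let a class of sets have VC dimension at most $d$, let $Q$ be a probability measure, and let $\delta\in(0,1)$. The class contains a $\delta$-cover for the distance $Q(A\triangle B)$ with at most $e(d+1)(2e/\delta)^d$ elements.

**(F2)** [14] There is an absolute constant $c_1$ with the following property. Let a class of sets have VC dimension at most $d$, let $\alpha,\nu,\beta'\in(0,1/2]$, and suppose $N\ge c_1\alpha^{-2}\nu^{-1}(d\ln(1/\nu)+\ln(1/\beta'))$. With probability at least $1-\beta'$, every set $B$ in the class satisfies
$$|\mathbb P(B)-\hat{\mathbb P}(B)|\le\alpha\big(\mathbb P(B)+\hat{\mathbb P}(B)+\nu\big).$$
The usual measurability proviso holds for the intersections of half-spaces used below.

**(F3)** [4] For a countable class of functions with $\mathbb Pf=0$, $\mathbb Pf^2\le1$ and $|f|\le B$, let $Z=\sup_f|\hat{\mathbb P}f|$. For $u>0$, with probability at least $1-e^{-u}$,
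$$Z\le2\,\mathbb EZ+\sqrt{2u/N}+4Bu/(3N).$$

In this proof, $\lesssim$ hides absolute constants. It suffices to show that

$$|(\mathbb P-\hat{\mathbb P})f|\lesssim\sqrt{\kappa(\operatorname{Var}f+\theta)}\qquad\text{when }\kappa\le c_0\theta,\tag{A.1}$$

for a small absolute constant $c_0\le1$. Indeed, suppose $\kappa>c_0\theta$. If $\kappa>c_0/2$, then (8) is trivial. Otherwise apply (A.1) with $\theta'=\kappa/c_0\in(\theta,1/2]$. The corresponding $\kappa'$ is at most $\kappa=c_0\theta'$, and (8) follows.

By uniform approximation, we may also assume that $f$ takes finitely many values.

*Step 1: one direction.* Fix $y\in\mathbb R^n$. By the quantile transformation, it is enough to consider uniform samples on $(0,1)$ and nonincreasing functions $h:(0,1)\to[0,1]$. Within this step, $\mathbb P$ and $\hat{\mathbb P}$ refer to those samples. Put

$$Z=\sup_h\frac{|(\mathbb P-\hat{\mathbb P})h|}{\sqrt{\operatorname{Var}h+\theta}}.$$

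Step functions with rational breakpoints and values give the same supremum.

Let $L=\lceil\log_2(1/\theta)\rceil$. Partition $(0,1/2]$ into the intervals $I_k=(2^{-k-1},2^{-k}]$, $1\le k<L$, and $I_L=(0,2^{-L}]$. Let $E_k$ be the supremum of $|(\mathbb P-\hat{\mathbb P})(I)|$ over the initial segments $I$ of $I_k$.

If $F_N$ is the empirical distribution function, then $E_k$ has the law of $\sup_{s\le|I_k|}|F_N(s)-s|$. The process $(F_N(s)-s)/(1-s)$ is a martingale, so Doob's inequality gives

$$\mathbb EE_k^2\le\frac{4|I_k|}{N(1-|I_k|)}\le\frac{8|I_k|}N.$$

Put $\bar h=h-h(1/2)$. The number $h(1/2)$ is a median of $h$, and a median lies within one standard deviation of the mean. Hence $\mathbb P\bar h^2\le2\operatorname{Var}h$.

Let $m_k=\sup_{I_k}\bar h\in[0,1]$. The superlevel sets of $\bar h$ in $I_k$ are initial segments, so
$$|(\mathbb P-\hat{\mathbb P})(\bar h\mathbb 1_{I_k})|\le m_kE_k.$$
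For $k<L$ we have $\bar h\ge m_k$ on $I_{k+1}$ and $|I_{k+1}|\ge|I_k|/2$. Also $|I_L|\le\theta$. Therefore

$$\sum_km_k^2|I_k|\le2\,\mathbb P\bar h^2+\theta\le4(\operatorname{Var}h+\theta).$$

By the Cauchy–Schwarz inequality,

$$|(\mathbb P-\hat{\mathbb P})(\bar h\mathbb 1_{(0,1/2]})|\le2\sqrt{\operatorname{Var}h+\theta}\,\Big(\sum_kE_k^2/|I_k|\Big)^{1/2}.$$

The interval $[1/2,1)$ is treated in the same way, by reflection and with $-\bar h$ in place of $\bar h$. Thus $\mathbb EZ\le4\sqrt{8L/N}$. Apply (F3) to the centered and normalized functions, with $B=\theta^{-1/2}$. With probability at least $1-e^{-u}$,

$$Z\lesssim\sqrt{\frac{L+u}N}+\frac u{N\sqrt\theta}.\tag{A.2}$$

*Step 2: a net of directions.* The sets
$$S_x=\{(r,r'):(r-r')^\top x<0\},\qquad x\in\mathbb R^n,$$
form a class of VC dimension at most $n$. By (F1), there is a deterministic set $\mathcal N\subset\mathbb R^n$ with $\ln|\mathcal N|\lesssim n\ln(1/\theta)$ such that every $x$ has some $y\in\mathcal N$ with

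$$\mathbb P^2(S_x\triangle S_y)\le\theta^2.\tag{A.3}$$

Use (A.2) with $u=\ln(2|\mathcal N|/\beta)$. Then $(L+u)/N\lesssim\kappa\le\theta$. So, with probability at least $1-\beta/2$, the bound (A.1) holds for every $f\in\mathcal F$ whose direction lies in $\mathcal N$.

*Step 3: approximation of level sets.* Let $\mathcal L_x$ consist of $\emptyset$, $\mathbb R^n$, and all sets $\{r^\top x<s\}$ and $\{r^\top x\le s\}$. We claim that, under (A.3), each $A\in\mathcal L_x$ has a partner $A'\in\mathcal L_y$ with

$$\mathbb P(A\setminus A')\le\theta,\qquad\mathbb P(A'\setminus A)\le\theta.\tag{A.4}$$

For every real $s$,
$$\big(A\cap\{r^\top y\ge s\}\big)\times\big(A^c\cap\{r^\top y\le s\}\big)\subset S_x\setminus S_y.$$
So at least one of the two factors has probability at most $\theta$.

If $\mathbb P(A^c)\le\theta$, take $A'=\mathbb R^n$. Otherwise
$$s_0=\inf\{s:\mathbb P(A^c\cap\{r^\top y\le s\})>\theta\}$$
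is finite. Letting $s$ tend to $s_0$ from each side gives
$$\mathbb P(A^c\cap\{r^\top y<s_0\})\le\theta,\qquad\mathbb P(A\cap\{r^\top y>s_0\})\le\theta.$$
Now consider the two factors at $s=s_0$. If the first has probability at most $\theta$, take $A'=\{r^\top y<s_0\}$. Otherwise the second does, and we take $A'=\{r^\top y\le s_0\}$. This proves (A.4).

*Step 4: the remainder.* The differences in (A.4) are intersections of two half-spaces, and such sets form a class of VC dimension $O(n)$. Apply (F2) with $\nu=\theta$, $\beta'=\beta/2$, and $\alpha$ a sufficiently large absolute multiple of $\sqrt{\kappa/\theta}$. We have $\alpha\le1/2$ if $c_0$ is small enough. With probability at least $1-\beta/2$, every such set $B$ with $\mathbb P(B)\le\theta$ then satisfies

$$|(\mathbb P-\hat{\mathbb P})(B)|\le6\alpha\theta\lesssim\sqrt{\kappa\theta}.\tag{A.5}$$

Work on the intersection of this event with that of Step 2. Write $f=\sum_k\omega_k\mathbb 1_{A_k}$, with $A_k\in\mathcal L_x$, $\omega_k\ge0$ and $\sum_k\omega_k\le1$. Choose $y$ as in (A.3), and set $f'=\sum_k\omega_k\mathbb 1_{A'_k}$.

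Then $f'\in\mathcal F$ has direction $y$. By (A.4), $\mathbb P(f-f')^2\le\mathbb P|f-f'|\le2\theta$, and so $\operatorname{Var}f'\le2\operatorname{Var}f+4\theta$. Step 2 now gives
$$|(\mathbb P-\hat{\mathbb P})f'|\lesssim\sqrt{\kappa(\operatorname{Var}f+\theta)}.$$
By (A.5), $|(\mathbb P-\hat{\mathbb P})(f-f')|\lesssim\sqrt{\kappa\theta}$. Adding the two bounds proves (A.1). □

### A.2 Proof of Lemma 2

Apply Lemma 1 with $\theta=z/(2H)$, so that $H\kappa=D$. Set

$$\lambda=\min\Big\{\frac12,\sqrt{\frac Dz}\Big\},\qquad\xi=\frac{\lambda\theta}2+\frac{C_1^2\kappa}{2\lambda}+C_1\kappa.$$

Since $\lambda z\le\sqrt{zD}$ and $D/\lambda=\max\{2D,\sqrt{zD}\}$, we have $\lambda z+H\xi\le C_2\Delta$. By (8) and the arithmetic–geometric mean inequality,

$$|\mathbb Pf-\hat{\mathbb P}f|\le\frac\lambda2\operatorname{Var}f+\xi.$$

On $[0,1]$ we have $0\le\phi'\le1$ and $1\le\psi'\le2$. Hence

$$\mathbb P\phi(f)=\phi(\mathbb Pf)-\lambda\operatorname{Var}f\le\phi(\hat{\mathbb P}f)+\xi,$$

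$$\psi(\hat{\mathbb P}f)\le\psi(\mathbb Pf)+\lambda\operatorname{Var}f+2\xi=\mathbb P\psi(f)+2\xi.\qquad\square$$

### A.3 Proof of Theorem 1

Fix data for which (10) holds, and put $C=2C_2$. Expectations below refer to the future returns and the seed. We write $\mathbb E_t$ for conditioning on the seed and on the returns up to date $t$.

*(i)* Run $\pi^*$. Let $\tau$ be the first date at which $v_t(W_t)=1$, with $\tau=\infty$ if there is none. Put $M_t=v_{t\wedge\tau}(W_{t\wedge\tau})$. By (6), a shortfall implies $M_H=1$.

On $\{\tau>t\}$, the function $f=v_{t+1}(W_t\rho(x_t,\cdot))$ belongs to $\mathcal F$, and $\hat{\mathbb P}f\le M_t$ by (7). Since $\phi$ is nondecreasing, (10) gives

$$\mathbb E_t\phi(M_{t+1})=\mathbb P\phi(f)\le\phi(M_t)+\xi.$$

On $\{\tau\le t\}$ we have $M_{t+1}=M_t$, and the same bound holds. Summing over $t$ and using $\phi\ge0$, we obtain

$$(1-\lambda)V^*\le\mathbb E\phi(M_H)\le\eta+H\xi.$$

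Finally, $1/(1-\lambda)\le1+2\lambda\le2$. Hence $V^*\le\eta+2\lambda z+2H\xi\le\eta+C\Delta$.

*(ii)* Put $a_0=\eta-C\Delta-2H/G$. Take any policy $\pi$ and any $\gamma>0$ with $V(\pi,\gamma)\le a_0$. We must show that $\gamma^*\ge\gamma$.

Define $v_t$ by (5), using the optimal rule and this $\gamma$. We first show that

$$v_t(w)\le\hat{\mathbb P}\,v_{t+1}\big(w\rho(x,\cdot)\big)+1/G\qquad\text{for all }x\in\mathcal X_t,\ w\ge b_t\gamma.\tag{A.6}$$

Put $a_i=v_{t+1}(w\rho(x,r(i)))$ for $i=1,\dots,N$. Let $a$ be their average, rounded up to a multiple of $1/G$. If $a=1$, then (A.6) is immediate.

If $a<1$, then $w>0$, because $v_{t+1}(0)=1$. The portfolio $x$, the grades $a_i$ and the level $\gamma/w$ satisfy (a)–(c) of Definition 1. By optimality, $\gamma_t(a)\ge\gamma/w$, so $v_t(w)\le a$. This proves (A.6).

Now run $\pi$. Let $\tau$ be the first date with $W_t<b_t\gamma$, and put $M_t=v_{t\wedge\tau}(W_{t\wedge\tau})$. By (6) and the form of $v_H$, the variable $M_H$ is the indicator of a shortfall.

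On $\{\tau>t\}$, let $f=v_{t+1}(W_t\rho(x_t,\cdot))$. By (A.6) and (10),

$$\psi(M_t)\le\psi(\hat{\mathbb P}f)+2/G\le\mathbb E_t\psi(M_{t+1})+2\xi+2/G.$$

The inequality between the outer terms also holds on $\{\tau\le t\}$. Summing over $t$ gives

$$v_0(1)\le\psi(M_0)\le(1+\lambda)a_0+2H\xi+2H/G\le a_0+C\Delta+2H/G=\eta.$$

So $\gamma_0(a)\ge\gamma$ for some $a\le\eta$. For an optimal rule, $\gamma_0(\cdot)$ is nondecreasing, and therefore $\gamma^*\ge\gamma$. □

### A.4 Proof of Corollary 1

*(i)* Put $\beta=e^{-u}$ and $\Delta_0=\sqrt{zD_0}+D_0$. Since $n\ln(2H/z)\ge\ln2$, we have $D\le(2+2u)D_0$, and hence $\Delta\le(2+2u)\Delta_0$. By Theorem 1,
$$\mathbb P^N\{V^*>\eta+C(2+2u)\Delta_0\}\le e^{-u}\qquad\text{for all }u>0.$$
Integrating this tail bound gives the claim.

*(ii)* Condition (11) says that $D\le\epsilon^2/(C'z)$. Since $\epsilon\le z$, it gives $C\Delta\le\epsilon/4$ when $C'$ is large enough. Then $\eta+C\Delta\le z$, and

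$$\eta-C\Delta-\frac{2H}G\ge z-\frac\epsilon4-\frac\epsilon{16}-\frac\epsilon4-\frac\epsilon8\ge z-\epsilon.$$

Apply Theorem 1 and the monotonicity of $\gamma^\circ$. □

### A.5 A guessing game

Fix integers $m\ge1$, $K\ge2$ and numbers $p>0$, $\alpha\in(0,1]$ with $mp(K+\alpha)\le1$. A hidden vector $J$ is uniform on $\{1,\dots,K\}^m$. Given $J$, we draw $N+H$ independent symbols from the law

$$Q_J(g,j)=p\big(1+\alpha\mathbb 1\{j=J_g\}\big),\qquad1\le g\le m,\quad 1\le j\le K.$$

The remaining probability goes to a null symbol.

Before symbol $N+t$ is drawn, a player names $\hat J_t\in\{1,\dots,K\}^m$, using the earlier symbols and independent seeds. If that symbol is $(g,j)$, it is a *hit* when $j=\hat J_{t,g}$ and a *miss* otherwise. We consider two versions of the game:

- $T$ is the first $t$ with a hit, and $\bar h=mp(1+\alpha)$;
- $K=2$, $T$ is the first $t$ with a miss, and $\bar h=mp$.

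In both, $T=\infty$ if there is no such $t\le H$. Put $s=(1-\bar h)^H$. This is the probability of $\{T>H\}$ for a player who always names $J$. Let $\mathcal D$ be the $\sigma$-field generated by $J$, the first $N$ symbols, and any fixed part of the seeds.

**Lemma 3** *Suppose that $0<\epsilon\le s/2$, $\alpha Hmp\,s^2>32\epsilon$ and $m\ln K\ge70/s$. If the event $\mathcal S=\{|\Pr(T>H\mid\mathcal D)-s|\le\epsilon\}$ has probability at least $1/2$, then*

$$N+H\ge\frac{s\ln K}{96\,p\alpha^2}.$$

★

*Proof.* Let $d_t$ be the Hamming distance between $\hat J_t$ and $J$. Given $J$ and the past, on $\{T\ge t\}$, the probability of $\{T=t\}$ is $\bar h-p\alpha d_t$ in the first version and $\bar h+p\alpha d_t$ in the second. Hence

$$\Pr(T>t\mid\mathcal D)=(1-\bar h)\Pr(T>t-1\mid\mathcal D)\pm p\alpha\,\mathbb E[\mathbb 1\{T\ge t\}d_t\mid\mathcal D],$$

with the same sign for all $t$. Iterate this identity, and use $(1-\bar h)^{H-t}\ge s$. Then multiply by $\mathbb 1_{\mathcal S}$ and take expectations. We get

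$$\epsilon\ge sp\alpha\sum_{t=1}^H\mathbb E[\mathbb 1_{\mathcal S}\mathbb 1\{T\ge t\}d_t].\tag{A.7}$$

Next we bound the probability that $d_t$ is small. The Kullback–Leibler divergence between any two of the laws $Q_J$ is at most $mp\alpha\ln(1+\alpha)\le mp\alpha^2$. So the mutual information between $J$ and $\hat J_t$ is at most $(N+H)mp\alpha^2$.

If $\hat J_t$ were independent of $J$, Chernoff's bound would give
$$\Pr\{d_t\le m/4\}\le e^{-m\,\mathrm{kl}(3/4\,\|\,1/K)}\le K^{-m/6},$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws. For the last step, $\mathrm{kl}(3/4\,\|\,1/2)>0.13>\frac16\ln2$. For $K\ge3$, $\mathrm{kl}(3/4\,\|\,1/K)\ge\frac34\ln K-0.57\ge\frac16\ln K$.

Fano's inequality, obtained here by data processing applied to the indicator of $\{d_t\le m/4\}$, now gives

$$\Pr\{d_t\le m/4\}\le\chi\doteq\frac{6\big((N+H)mp\alpha^2+\ln2\big)}{m\ln K}.$$

Moreover, $\Pr(\mathcal S\cap\{T\ge t\})\ge(s-\epsilon)/2\ge s/4$. Substituting in (A.7),

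$$\epsilon\ge sp\alpha H\,\frac m4\Big(\frac s4-\chi\Big).$$

The second hypothesis forces $\chi>s/8$. The third gives $6\ln2/(m\ln K)\le s/16$. Thus $6(N+H)p\alpha^2/\ln K>s/16$, which is the claim. □

### A.6 Proof of Theorem 2

**Part (i), the confidence term.** Let the only admissible portfolio be a single asset, and use no intermediate floors. The asset returns $-1$ with probability $h$ and $0$ otherwise. Define $h_-$ and $h_+$ by $1-(1-h_\pm)^H=z\pm\epsilon$.

Under $h_-$, (12) requires $\gamma\ge1$. Under $h_+$, it requires $\gamma=0$. A reliable method therefore tests $h_-$ against $h_+$ with both error probabilities at most $\beta$. The sum of the error probabilities of any test is at least $\frac12\exp(-N\,\mathrm{kl}(h_-\|h_+))$; see [21, Ch. 2]. Hence

$$N\,\mathrm{kl}(h_-\|h_+)\ge\ln\frac1{4\beta}\ge\frac13\ln\frac1\beta.$$

For $\epsilon\le z\le1/4$, we have $h_+-h_-\le4\epsilon/H$ and $z/H\le h_+\le1/2$. So

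$$\mathrm{kl}(h_-\|h_+)\le\frac{(h_+-h_-)^2}{h_+(1-h_+)}\le\frac{32\epsilon^2}{zH}.$$

This gives $N\ge zH\ln(1/\beta)/(96\epsilon^2)$. In particular, it proves (i) when $n<137$.

**Part (i), the dimension term.** Let $m=n-2\ge135$ and $K=2$. The assets are cash, with return zero, one auxiliary asset, and assets $1,\dots,m$. Under symbol $(g,j)$, asset $g$ returns $(-1)^j$, the auxiliary asset returns $-1/2$, and all others return zero. Under the null symbol, all returns are zero.

For $t=1,\dots,H$, let $b_t=1$ and $\sigma_t=10^{t-H-1}$. The polytope $\mathcal X_{t-1}$ prescribes weight $\sigma_t$ on the auxiliary asset, weights $y_g\in[-\sigma_t,\sigma_t]$ on assets $1,\dots,m$, and the balance in cash. Under $(g,j)$, the portfolio returns $(-1)^jy_g-\sigma_t/2$.

Turn a policy into a player by setting $\hat J_{t,g}=2$ if $y_g\ge0$, and $\hat J_{t,g}=1$ otherwise. The return in period $t$ is always at most $\sigma_t/2$, and on a miss it is at most $-\sigma_t/2$. A miss in period $t$ therefore gives

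$$W_t\le\exp\Big(\sum_{u<t}\frac{\sigma_u}2-\frac{\sigma_t}2\Big)<1.$$

The informed choice $y_g=(-1)^{J_g}\sigma_t$ has a nonnegative return except on a miss.

Use the second version of the game, with $p$ defined by $s=(1-mp)^H=1-z+\epsilon$. The informed policy shows that $\gamma^\circ(z-\epsilon)\ge1$. Let $\mathcal D$ contain the seed of the method but not that of its policy. Whenever (12) holds,
$$s-\epsilon\le\Pr(T>H\mid\mathcal D)\le s.$$
The upper bound holds because a miss always has conditional probability at least $mp$.

Take $\alpha=120\epsilon/z$, which is at most one when $c\le1/120$. We have
$$s\ge3/4,\qquad mp\le z\le1/4,\qquad z/2\le Hmp\le2z.$$
Thus $mp(2+\alpha)\le1$, and all hypotheses of Lemma 3 hold. It yields $N+H\ge c_2zHm/\epsilon^2$ for an absolute constant $c_2>0$. For small $c$, the right-hand side is at least $2H$, so $N\ge c_2zHm/(2\epsilon^2)$. Together with the confidence term, this proves (i).

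**Part (ii).** Let $m=\lfloor(n-1)/3\rfloor$, $\ell=\ln(2/z)$ and $K=\lfloor H/\ell\rfloor$. The assets are cash and $m$ groups of three. Any remaining assets get weight zero.

For $1\le k\le K$, let the fund $u_{g,k}$ be the portfolio with weights $(1,k,k^2)/(1+k+k^2)$ on group $g$. At every date, the polytope is the convex hull of cash and these funds.

Under symbol $(g,j)$, the assets of group $g$ return
$$K^{-2}\big(\tfrac14-j^2,\ 2j,\ -1\big),$$
and all others return zero. Under the null symbol, all returns are zero. Every return exceeds $-1$. Under $(g,j)$, the fund $u_{g,k}$ returns

$$\frac{\frac14-(j-k)^2}{K^2(1+k+k^2)}.\tag{A.8}$$

*A gain requires a hit.* By (A.8), the return of an admissible portfolio under $(g,j)$ has the form $\sum_k\mu_k(\frac14-(j-k)^2)$, with $\mu_k\ge0$ independent of $j$. If it is positive, Jensen's inequality gives $|j-\bar k|<1/2$, where $\bar k$ is the $\mu$-weighted mean of $k$. So, in each group, at most one $j$ gives a positive return.

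Let $\hat J_{t,g}$ be this $j$ for the portfolio held in period $t$, or $1$ if there is none. Use the first version of the game. Wealth can increase only at a hit, so

$$V(\pi,\gamma)\ge\Pr(T>H\mid\mathcal D)\ge s\qquad\text{for all }\gamma>1.\tag{A.9}$$

*One hit suffices for an informed investor.* The portfolio $y=\frac1m\sum_gu_{g,J_g}$ returns at least $\sigma=1/(12mK^4)$ under every symbol $(g,J_g)$, and it always returns at least $-1$. Put $A=1+2/\sigma$, and choose $\delta>0$ with $\delta\sum_{t=1}^HA^t\le1/2$.

We use the classical gambler's device of raising the stake (cf. [10]). In period $t$, invest the amount $\delta A^t$ in $y$ and the rest in cash. After the first symbol of the form $(g,J_g)$, hold only cash. The stake never exceeds wealth, so this policy is admissible.

The losses before period $t$ total at most $\delta A^t/(A-1)=\sigma\delta A^t/2$. The first such symbol therefore raises wealth to at least $1+\sigma\delta A^t/2\ge1+\delta$. It follows that

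$$\gamma^\circ(s)\ge1+\delta>1.\tag{A.10}$$

*Parameters.* Let $\epsilon\le z^2/400$, and set
$$s=z-\epsilon,\qquad\bar h=1-s^{1/H},\qquad\alpha=\frac{400\epsilon}{z^2},\qquad p=\frac{\bar h}{m(1+\alpha)}.$$
Then $s\ge z/2$ and $3/4\le H\bar h\le\ell$. Hence
$$mp(K+\alpha)\le K\bar h\le1,\qquad\alpha Hmp\,s^2\ge400\cdot\tfrac38\cdot\tfrac14\,\epsilon>32\epsilon.$$
Choose $H_z$ so that $H\ge H_z$ implies $\ln K\ge\max\{140/z,\frac12\ln H\}$.

By (A.9) and (A.10), the event (12) is contained in $\mathcal S$. Lemma 3 and the bound $p\le\ell/(Hm)$ give

$$N+H\ge\frac{z^5}{192\cdot400^2\,\ell}\cdot\frac{Hm\ln K}{\epsilon^2}.$$

We have $m\ge n/6$ and $\ln K\ge\frac12\ln H$. For small $c_z$ the term $H$ on the left is absorbed, and (ii) follows.

**Part (iii).** Repeat the proof of (ii) with $K=2$ and $m=\lfloor(n-1)/2\rfloor$. This time, regard cash and the $2m$ funds themselves as the assets, with returns given by (A.8). Any remaining asset is a copy of cash. The polytope is then the standard simplex.

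The condition $K\bar h\le1$ holds because $H\ge H_z$ implies $H\ge2\ell$. The condition $m\ln K\ge70/s$ holds for $n\ge n_z$, with $n_z$ large enough. Lemma 3 gives the stated bound, after decreasing $c_z$ if needed. □

## References

[1] M.G. Azar, R. Munos, and H.J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3):325–349, 2013.

[2] Y. Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electronic Journal of Statistics*, 10(2):1709–1728, 2016.

[3] B. Bouchard, R. Elie, and N. Touzi. Stochastic target problems with controlled loss. *SIAM Journal on Control and Optimization*, 48(5):3123–3150, 2009.

[4] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500, 2002.

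[5] G.C. Calafiore. Multi-period portfolio optimization with linear control policies. *Automatica*, 44(10):2463–2473, 2008.

[6] G.C. Calafiore. Random convex programs. *SIAM Journal on Optimization*, 20(6):3427–3464, 2010.

[7] G.C. Calafiore. Direct data-driven portfolio optimization with guaranteed shortfall probability. *Automatica*, 49:370–380, 2013.

[8] G.C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

[9] M.C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 148(2):257–280, 2011.

[10] L.E. Dubins and L.J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

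[12] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[13] X. Li, H. Zhong, and M.L. Brandeau. Quantile Markov decision processes. *Operations Research*, 70(3):1428–1447, 2022.

[14] Y. Li, P.M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3):516–527, 2001.

[15] C. Lu and H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.

[16] J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, 19(2):674–699, 2008.

[17] F. Maggioni, F. Dabbene, and G.Ch. Pflug. Sampling methods for multi-stage robust optimization problems. *Annals of Operations Research*, 2025. doi:10.1007/s10479-025-06545-4.

[18] H. Park and G.A. Hanasusanto. Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.

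[19] H. Qin, D. Simchi-Levi, and R. Zhu. Information limits of multistage inventory control: learning, valuation, and censoring. arXiv:2609.37380, 2026.

[20] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, pages 111–146. Springer, 2005.

[21] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] P. Vayanos, D. Kuhn, and B. Rustem. A constraint sampling approach for multi-stage robust optimization. *Automatica*, 48(3):459–471, 2012.

[23] Y. Xie, W. Ma, and L. Xin. VC theory for inventory policies. arXiv:2404.11509.
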